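# Sampled prescribed-time control with an unbounded input coefficient: almost every deadline and sharp gain growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-time control is known to lose its tolerance to an unbounded input coefficient under zero-order hold. The known counterexample is built after the deadline has been fixed. This paper asks what happens if the uncertainty is fixed first. Normal-form systems of order $n$ are considered. The input coefficient lies between a positive constant and an unknown locally integrable function of time, and the matched perturbation has Osgood growth. At any given deadline, every deterministic sampled strategy fails within this class. Nevertheless, a sampled linear law with gain $\gamma/\tau$, where $\tau$ is the time to go, can converge at almost every deadline. Let $\gamma$ be nondecreasing in time and large enough, and let sampling refine monotonically so that gain times sampling period tends to zero. Then this property holds for every such uncertainty bound if and only if $\gamma=O(\log(1/\tau))$ when $n=1$, and if and only if $\gamma=O(\log(1/\tau)/\log\log(1/\tau))$ when $n\ge2$. For such gains, an arbitrarily small random advance of the deadline gives convergence with probability one.

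## 1. Introduction

Prescribed-time controllers employ gains that become unbounded at a deadline chosen by the designer. One attraction of the design of Song et al. (2017) is that it requires no upper bound on the coefficient multiplying the input. The limits of the methodology have since received attention. Aldana-López et al. (2023) study measurement noise, and Abdel Aal et al. (2026) show that the gain must have a divergent integral. Sampled versions have been given for linear plants (Zhang et al., 2022) and for observers (Efimov and Orlov, 2024); see also the review by Bingöl (2026).

The closest work is that of Haimovich et al. (2022). For a scalar plant and any sampling sequence, even one accumulating at the deadline, they construct an input coefficient that prevents convergence. They conclude that this coefficient must be bounded from above and that sampling must be matched to the growth of the gain. Their construction depends on the deadline, whereas a plant normally exists before a deadline is assigned to it. This suggests a question that appears not to have been considered: *once the uncertainty is fixed, how many deadlines are actually missed?*

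Three results are given, for coefficients with a locally integrable bound and perturbations of Osgood growth. First, no deterministic sampled strategy can secure a given deadline. Second, a linear law with a state-independent schedule meets almost every deadline, without knowledge of any bound. Third, the gains for which this happens are characterized exactly within a natural family of linear laws. The limit is logarithmic, is different for scalar and higher-order plants, and does not move when sampling is refined. In particular, it excludes the gains $\tau^{-m}$ with $m>1$.

Some ingredients are borrowed. Making the product of gain and sampling period vanish comes from adaptive sampling control (Owens, 1996; Ilchmann and Townley, 1999). The state scaling is standard (Chitour et al., 2020). The positive result uses Lebesgue points, the Hardy–Littlewood maximal inequality and a variant of the Marcinkiewicz integral (Stein, 1970, Ch. I). The periodic counterexamples are in the spirit of Littlewood (1927).

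**Notation:** $|\cdot|$ is the Euclidean norm or the Lebesgue measure, and $\tau=\tau(t)=T-t$. A *hold* is an interval $I_k=[t_k,t_{k+1})$ between sampling instants, and $\Delta_k$ is its length. A *pulse* is a positive multiple of the indicator of an interval, and its *mass* is its integral. The letters $c,C$ denote positive constants that may change between occurrences.

## 2. Robustness under Integrable Uncertainty

Consider, for $t\ge0$, the system
$$\dot x_i=x_{i+1}\quad(1\le i<n),\qquad \dot x_n=f(x,t)+b(x,t)u,\tag{1}$$
where $f$ and $b$ are continuous in $x$ and measurable in $t$.

**Assumption 1.** There exist $\underline b>0$, a locally integrable function $\beta$ on $[0,\infty)$, and a continuous nondecreasing $\varphi\ge1$ with $\int_1^\infty dr/(r\varphi(r))=\infty$, such that
$$\underline b\le b(x,t)\le\beta(t),\qquad |f(x,t)|\le(1+|x|)\varphi(|x|).$$

The bound $\beta$ may be essentially unbounded on every interval. The growth in $x$ is more restricted than in Song et al. (2017), and it excludes finite escape during a hold. Some such restriction is unavoidable: for $n=1$, $x(0)>0$ and $f=dx^2$, a large unknown $d$ causes escape before the second sample.

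### 2.1 The need for exceptional deadlines

The coefficient constructed by Haimovich et al. (2022, Lemma 1) need not be integrable. It is shown first that integrability does not remove the obstruction at a given deadline.

**Lemma 1.** Let $T>0$, $t_0=0$, $f\equiv0$ and $x_n(0)\ne0$. Suppose that the held input $u_k$ and the next instant $t_{k+1}\le T$ are deterministic functions of the samples up to $t_k$. Then there exists $b=b(t)\ge\underline b$ with $\int_0^Tb\le25\underline bT$ such that $|x_n(t_k)|\ge|x_n(0)|/2$ for all $k$.

**Proof.** The function $b$ is built one hold at a time. Let $g_k=-u_k/x_n(t_k)$ and $a_k=\underline bg_k\Delta_k$. The choice $b=\underline b$ multiplies $x_n$ by $1-a_k$. Make this choice whenever $2\underline bTg_k<1$. Such holds have $a_k<\Delta_k/(2T)$, so the product of their factors is at least $1/2$.

Every other hold has a level $i\ge0$, defined by $2^i\le2\underline bTg_k<2^{i+1}$. Give each level a credit, initially zero. If $a_k$ does not exceed the credit of its level, set $b=\underline b$ and subtract $a_k$ from the credit. Otherwise *intervene*: set $b=\underline b+3/(g_k\Delta_k)$ and reset the credit to $1/2$.

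An intervention multiplies $|x_n|$ by at least $2$. The holds paid from the resulting credit multiply it by at least $1/2$ in total. This proves the bound on $x_n$.

An intervention at level $i$ adds $3/g_k\le6\underline bT2^{-i}$ to $\int b$. The first interventions of all levels thus add at most $12\underline bT$. For a later intervention, consider the level-$i$ holds since the previous one, including the current hold. Their $a_k$ sum to more than $1/2$, so their total length exceeds $T2^{-i-1}$. The intervention therefore adds at most $12\underline b$ times this length. Summation gives $\int_0^Tb\le(1+12+12)\underline bT$. ∎

### 2.2 The need for a limit on gain growth

From now on a linear law is considered. For $n=1$, let $s=x$ and $a=\gamma^*=0$.

For $n\ge2$, define $\xi\in\mathbb R^{n-1}$ by $\xi_i=\tau^{i-n}x_i$. Then $\tau\dot\xi=D\xi+vx_n$, where $v$ is the last unit vector and $D$ has diagonal $n-1,\dots,1$, ones on the superdiagonal and zeros elsewhere. Choose $h$ so that all eigenvalues of $F=D-vh^\top$ equal $-4$. With $s=x_n+h^\top\xi$ and $a=h^\top v$,
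$$\tau\dot\xi=F\xi+vs,\qquad \dot s=f+bu+\frac{h^\top F\xi+as}{\tau}.\tag{2}$$
Note that $a=\operatorname{tr}D-\operatorname{tr}F>\operatorname{tr}D>0$, and hence
$$2h^\top Fv=\operatorname{tr}D^2-\operatorname{tr}F^2-a^2<0.\tag{3}$$
Since $F+3I$ is Hurwitz, there exist a norm $\|\cdot\|$ and a constant $C_0$ such that
$$\tau\tfrac{d}{dt}\|\xi\|\le-3\|\xi\|+C_0|s|,\qquad |h^\top F\xi+as|\le C_0(\|\xi\|+|s|).\tag{4}$$
Put $\gamma^*=2C_0^2+2C_0+2$. For $\tau\le1$, one has $|x|\le C(|s|+\|\xi\|)$ and $|s|\le C\tau^{1-n}|x|$.

A *design* consists of a sequence $\tau_k$ that decreases strictly from $\tau_0<1$ to zero, and a positive sequence $\gamma_k$. For a deadline $T$, it applies
$$t_k=T-\tau_k,\qquad g_k=\gamma_k/\tau_k,\qquad u(t)=-g_ks(t_k)\quad(t\in I_k),\tag{5}$$
with $u=0$ before the first nonnegative $t_k$. Write $g(t)=g_k$ and $\gamma(t)=\gamma_k$ on $I_k$, and $L_k=\log(1/\tau_k)$.

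**Assumption 2.** The design satisfies:

- a) $\gamma_k$ is nondecreasing and $\underline b\lim_k\gamma_k>\gamma^*$, where the limit may be infinite;
- b) $\Delta_k/\tau_k$ is nonincreasing;
- c) $g_k\Delta_k\to0$.

Item c) matches the sampling to the gain, and implies $\tau_{k+1}/\tau_k\to1$. The sampling is allowed to be arbitrarily fine.

If $f$ and $b$ depend only on time, then the closed loop is linear. Let $\Phi(t,r)$ be the response of $s(t)$ to a unit impulse added to $\dot x_n$ at a time $r<t$ interior to a hold. It depends on $b$ only through the holds that start after $r$. Define
$$X(t,r)=\int_r^tg,\qquad \sigma(t,r)=\log\frac{\tau(r)}{\tau(t)}.$$

**Lemma 2.** Let Assumption 2 hold. There exist $\sigma_0\in(0,1)$ and $C$, depending only on $n$, with the following property. Let $B>0$, let $t$ be a sampling instant, let $\sigma=\sigma(t,r)\le\sigma_0$ and $X=X(t,r)$, and let $\tau(r)$ be sufficiently small, depending only on $B$ and the design.

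- a) If $b>0$ has mean at most $B$ on each hold contained in $(r,t)$, then $\Phi(t,r)\ge e^{-2BX}-C\sigma^2$.
- b) Suppose that $n\ge2$, $b\equiv B$ on those holds, $\Gamma\le\gamma\le2\Gamma$ on $[r,t)$ and $BX\ge6\log\Gamma$. If $\Gamma$ is sufficiently large, then $\Phi(t,r)\le-c\Gamma^{-2}$, with $c=c(n,B)$.

**Proof.** Let $p$ be the impulse response of the scalar equation $\dot s=as/\tau-bg_ks(t_k)$. The substitution $\tilde s=\tau^as$ gives
$$p(t,r)=e^{a\sigma}\prod_{r<t_k<t}(1-y_k),\qquad y_k=\int_{I_k\cap[r,t]}bg_k(\tau/\tau_k)^a,$$
and this formula is valid for any pair of times. For small $\tau(r)$, one has $Bg_k\Delta_k\le1/4$ and $(\tau/\tau_k)^a\ge1/2$. Take $\sigma_0$ such that $e^{a\sigma_0+1/8}\le2$, and recall that $e^{-2y}\le1-y\le e^{-y}$ on $[0,1/4]$.

In case a), it follows that $p(t,r)\ge e^{-2BX}$ and that $0<p\le2$ for all pairs of times in $[r,t]$. In case b), all such pairs satisfy
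$$e^{-2BX(\cdot,\cdot)}\le p(\cdot,\cdot)\le2e^{-BX(\cdot,\cdot)/2}.\tag{6}$$
For $n=1$, $\Phi=p$ and the proof is complete.

For $n\ge2$, let $\kappa(\sigma)=h^\top Fe^{F\sigma}v$. On bounded functions on $[r,t]$, define
$$(\mathcal Pz)(y')=\int_r^{y'}p(y',y)z(y)\frac{dy}{\tau(y)},\qquad(\mathcal Kz)(y')=\int_r^{y'}\kappa(\sigma(y',y))z(y)\frac{dy}{\tau(y)}.$$
With $p_r=p(\cdot,r)$, equation (2) gives $\Phi(\cdot,r)=p_r+\mathcal{PK}\Phi(\cdot,r)$. In the supremum norm, $\|\mathcal{PK}\|\le C\sigma^2\le1/2$ if $\sigma_0$ is small. The Neumann series then proves a).

In case b), $\Gamma/2\le g\tau\le2\Gamma$, so $\Gamma\sigma/2\le X\le2\Gamma\sigma$ on every subinterval. By (6), both $\|\mathcal P\|$ and $\|\mathcal Kp_r\|$ are $O(1/\Gamma)$, and $p(t,r)\le2\Gamma^{-3}$. The Neumann series now gives
$$\Phi(t,r)=(\mathcal{PK}p_r)(t)+O(\Gamma^{-3}).$$
By (3), $\sigma_0$ can be chosen so that $\kappa\le\kappa(0)/2<0$ on $[0,\sigma_0]$. The double integral $(\mathcal{PK}p_r)(t)$ then has a negative integrand. Keep only the region where $\sigma(y,r)\le1/\Gamma$ and $\sigma(t,y')\le1/\Gamma$. There $y\le y'$, because $\sigma\ge X/(2\Gamma)\ge2/\Gamma$. Both factors $p$ are at least $e^{-4B}$ in this region, whose measure is $\Gamma^{-2}$. This proves b). ∎

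It is shown next that, if the gain grows too fast, a single plant defeats almost all deadlines.

**Lemma 3.** Let Assumption 2 hold, let $\gamma_k/L_k$ be unbounded, and fix $x(0)$. There exist $f=f(t)\in[0,1]$ and a locally integrable $b=b(t)\ge\underline b$, both independent of $T$, such that the solution of (1), (5) is unbounded on $[0,T)$ for almost every $T$.

**Proof.** *Construction.* Bounded periodic functions $\beta_1,\beta_2,\dots$ are defined recursively. At stage $\nu$, set
$$B=\underline b+1+\sum_{\nu'<\nu}\sup\beta_{\nu'},\qquad q=e^{-8B}/2,\qquad A=16/q.$$
Take a large $k$ from a subsequence on which $\gamma_k/L_k\to\infty$, and let $\rho=\tau_k$ and $G=g_k$. Along this subsequence,
$$\frac{\log G}{G\rho}=\frac{\log\gamma_k+L_k}{\gamma_k}\to0.\tag{7}$$
Let $H_i=2^iG$ and $K_i=\lceil(n+1)\log_2H_i\rceil$. *Block $i$* is an interval of length $(K_i+3)/H_i$ carrying pulses of mass $A/H_i$ at the offsets $j/H_i$, $j=2,\dots,K_i+1$. Place blocks $0,\dots,i^*$ consecutively, where $2H_{i^*}$ exceeds the gain at $\tau=\rho/4$. Their total length is $O(\log G/G)$ and their total mass is $O(A\log G/G)$. Repeat this pattern with period $\rho/4$ to obtain $\beta_\nu$.

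By (7), $k$ can be taken so large that the pattern fits in one period and $\beta_\nu$ has mean at most $2^{-\nu}$. Require also that $\rho$ be shorter than every hold meeting the range $\rho'/4\le\tau\le\rho'$ of an earlier stage.

Finally, choose the pulses so narrow that the following set has measure at most $2^{-\nu}$: the deadlines $T\le\nu$ for which some pulse contains a sampling instant with $\rho/4\le\tau\le\rho$. By the Borel–Cantelli lemma, almost every $T$ belongs to only finitely many of these sets.

Define a random plant using independent variables uniform on $[0,1]$. Let $b$ be $\underline b$ plus the sum of all pulses of all stages, each multiplied by its own variable. Let $f=\sum_\nu2^{-\nu}f_\nu$, where $f_\nu$ equals a new variable on the first $1/H_i$ time units of each block of stage $\nu$, and vanishes elsewhere. Then $b\le\underline b+\sum\beta_\nu$, which is locally integrable.

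*Amplification.* Fix a nonexceptional $T$ and a large $\nu$. One copy of the pattern lies in $\rho/4\le\tau\le3\rho/4$. In this copy, take the first block at whose end $g<2H_i$, and write $H=H_i$ and $K=K_i$. Since $g$ is nondecreasing and at least $G$, one has $H\le g<2H$ throughout the block. By Assumption 2c), the holds meeting the block are shorter than $1/(2H)$.

Let $r_j$ be the start of the hold containing the offset $j/H$, for $j=2,\dots,K+2$. On each $[r_j,r_{j+1}]$, and between the start of the block and $r_2$, one has $X\le4$ and $\sigma\le8/\gamma_k$.

Each later stage $\nu'$ has a period shorter than these holds, so it adds at most $2^{1-\nu'}$ to the mean of $b$ on them. Hence $b$ has mean at most $B$ on those holds that contain no pulse of stage $\nu$. For large $k$, Lemma 2a) therefore gives two bounds:

- $\Phi(r_2,y)\ge q$ for $y$ in the first $1/H$ time units of the block;
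- $\Phi(r_{j+1},y)\ge q$ for $y$ in the pulse at offset $j/H$.

Consequently, $s(r_2)$ is affine in the variable defining $f_\nu$ on this block, with slope at least $q2^{-\nu}/H$. Likewise, $s(r_{j+1})$ is affine in the multiplier of the pulse at offset $j/H$. Its slope has modulus at least $qA|s(r_j)|=16|s(r_j)|$, and $s(r_j)$ does not depend on that multiplier.

If $\theta$ is uniform on $[0,1]$, then $\mathbb E|y+z\theta|^{-1/2}\le(8/|z|)^{1/2}$ for all $y$ and $z\ne0$. Conditioning each time on all the other variables yields
$$\mathbb E|s(r_{K+2})|^{-1/2}\le(2^{\nu+3}H/q)^{1/2}\,2^{-K/2}\le(2^{\nu+3}H^{-n}/q)^{1/2}.$$
Since $1/\tau\le4/\rho\le4H$, one has $|s|\le CH^{n-1}|x|$. Thus $\mathbb E|x(r_{K+2})|^{-1/2}\le(C2^\nu/(qG))^{1/2}$. This is at most $1/\nu$ if $k$ was taken large enough, independently of $T$.

By Fatou's lemma, the solution is almost surely unbounded. By Fubini's theorem, almost every realization of $(f,b)$ has this property for almost every $T$. ∎

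The disturbance displaces $s$ by about $1/g$. Pulses of total mass $O(\log g/g)$ then amplify this displacement by a power of $g$. If $\log g/g$ is much smaller than $\tau$, such pulses can be placed ahead of every deadline at a negligible cost in $\int b$.

### 2.3 The need for a tighter limit at higher order

For $n\ge2$, an overshoot of $s$ is stored in $\xi$, which decays slowly. Overshoots occurring at different time scales can therefore accumulate.

**Lemma 4.** Let $n\ge2$ and let Assumption 2 hold. Suppose that $\gamma_k=O(L_k)$ and that $\gamma_k\log L_k/L_k$ is unbounded. There exists a locally integrable $\beta$ such that, for every $T>0$ and every $x(0)$, some functions $f(t)\in[-1,1]$ and $b(t)\in[\underline b,\beta(t)]$ make the solution unbounded on $[0,T)$.

**Proof.** *Selection of scales.* Asymptotic statements refer to a subsequence on which $R=\gamma_k\log L_k/L_k\to\infty$. Write $L=L_k$ and $J=\lfloor\frac14\log_2L\rfloor$, and note that $R=O(\log L)$.

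The range $\tau_k^2\le\tau\le\tau_k$ contains at least $cL/\log L$ adjacent intervals of the form $[2^{-J-1}\rho,2\rho]$. Over this range, $\gamma$ doubles only $O(\log L)$ times. Hence $\Gamma\le\gamma\le2\Gamma$ on one of these intervals, with $\gamma_k\le\Gamma=O(L)$. Fix the corresponding $\rho$ and let
$$N=\lfloor R^{-1/2}2^{-J}\Gamma\rfloor\ge L^{1/2}.$$

For $0\le j\le J$, let $\delta_j=2^{-j}\rho\,\Delta_l/\tau_l$, where $I_l$ is the hold containing $\tau=2^{-j}\rho$. For $0\le j<J$, *zone $j$* is the range $2^{-j-1}\rho\le\tau\le2^{-j}\rho$. Assumption 2 gives $\delta_{j+1}\le\delta_j/2$ and $\delta_0=o(\rho/\Gamma)$. It also shows that every hold $I_l$ contained in zone $j$ satisfies
$$\delta_{j+1}\le\Delta_l\le\delta_j,\qquad 2^j\Gamma/\rho\le g_l\le2^{j+2}\Gamma/\rho.\tag{8}$$

*Construction of $\beta$.* Let $A$ be a constant, fixed below in terms of $n$ and $\underline b$. A *cluster* consists of pulses of width $\delta_J$ and mass $4A\rho2^{-J}/\Gamma$, starting at the offsets
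$$m\delta_0+\sum_{i=1}^J\omega_i\delta_i,\qquad m=0,\dots,N-1,\quad\omega_i\in\{0,1\}.$$
Repeat the cluster with period $\ell=\sigma_02^{-J}\rho/4$. A cluster has length at most $N\delta_0=o(\ell)$, and the resulting periodic function has mean at most $16AR^{-1/2}/\sigma_0$.

Choose successive indices $k$ with $R\ge4^\nu$ and disjoint ranges $[\tau_k^2,\tau_k]$, and call the resulting functions $\beta_\nu$. Then $\beta=13\underline b+\sum\beta_\nu$ is locally integrable.

*Active holds.* Fix $T$ and a large $\nu$. Call a cluster *usable* if all holds meeting it lie in a single zone. Zone $j$ has length at least $2^{J-j+1}\ell$, so it contains at least $2^{J-j}$ usable clusters. At most one cluster is lost at each zone boundary. Call a hold $I_l$ that meets a usable cluster *active* if $g_l\int_{I_l}\beta_\nu\ge A$.

In a usable cluster of zone $j$, consider the pulses with $\omega_{j+1}=0$ and group them by $(m,\omega_1,\dots,\omega_j)$. There are $N2^j$ groups. Each has mass $2A\rho2^{-j}/\Gamma$ and lies in an interval of length $\delta_{j+1}$, and their starting points are at least $\delta_j$ apart.

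By (8), each group is shared by at most two holds, one of which is therefore active. Each hold meets at most two groups. The cluster thus has $K\ge N2^{j-1}$ active holds. The integral of $g$ over all holds meeting the cluster is at most
$$2^{j+2}(\Gamma/\rho)(N+2)\delta_0\le K.\tag{9}$$
Summing over clusters and zones, the number of active holds is at least
$$JN2^{J-1}\ge cR^{1/2}L.\tag{10}$$

*Selection of the plant.* Set $b=\underline b$ and $f=0$ unless stated otherwise. On the interval of length $\rho/\Gamma$ preceding the first active hold, one has $X\le4$ and $\sigma\le2/\Gamma$. By Lemma 2a), one of the choices $f=\pm1$ on this interval gives $|s|\ge c\rho/\Gamma\ge e^{-3L}$ at its end.

Let $r$ be the start of an active hold and $r'$ the start of the next one. For the last active hold, let $r'$ be its end. Then $r'-r\le3\ell$, so $\sigma(r',r)\le\sigma_0$. Write $X=X(r',r)$, and choose $b$ on the holds in between as follows.

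- If $2\underline bX\le\log\Gamma$, take $b=\underline b$. Here $e^{-2\underline bX}\ge1/\Gamma$ and $\sigma^2=o(1/\Gamma)$, and Lemma 2a) applies.
- Otherwise take $b=13\underline b$. Here $e^{-4\underline bX}<\Gamma^{-2}$, and Lemma 2b) applies.

In both cases, as $y$ ranges over the active hold, $\Phi(r',y)$ has constant sign and
$$|\Phi(r',y)|\ge c_1\max\{e^{-4\underline bX},\Gamma^{-2}\},$$
where $c_1$ depends only on $n$ and $\underline b$.

On the active hold, compare the choices $b=\underline b$ and $b=\underline b+\beta_\nu$. The resulting values of $s(r')$ differ by at least $A|s(r)|$ times the bound just obtained. With $A=2e^{2+4\underline b}/c_1$, one of the two choices therefore gives
$$|s(r')|\ge e^{2+4\underline b}\max\{e^{-4\underline bX},\Gamma^{-2}\}\,|s(r)|.$$
Use the first term in the maximum for steps within a cluster, and the second for the step that leaves it. By (9), a cluster with $K$ active holds multiplies $|s|$ by at least $e^{2K}\Gamma^{-2}\ge e^K$, since $K\ge L^{1/2}/2$.

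By (10) and $\tau\ge e^{-2L}$, the state at the end of the stage satisfies
$$|x|\ge c\tau^{n-1}|s|\ge c\exp\big(cR^{1/2}L-(2n+1)L\big),$$
which tends to infinity with $\nu$. ∎

## 3. Sampling and Control Design for Almost Every Deadline

### 3.1 An achievable control objective

Lemma 1 shows that some deadlines must be given up. This leads to the following formulation.

**Problem 1.** Find a design with the following property. For every locally integrable $\beta$ there exists a set of measure zero such that, if $T$ lies outside it, then $\lim_{t\to T^-}x(t)=0$ for all $f,b$ satisfying Assumption 1 with this $\beta$ and for all solutions of (1), (5).

By Lemmas 3 and 4, a solution satisfying Assumption 2 must obey
$$\gamma_k=O(L_k)\quad\text{if }n=1,\qquad\gamma_k=O(L_k/\log L_k)\quad\text{if }n\ge2.\tag{11}$$
To prove the converse, the holds on which overshoot is possible have to be controlled. Call $I_k$ *bad* if $g_k\int_{I_k}\beta>1$. Let $\hat\beta=\beta$ on bad holds and $\hat\beta=0$ elsewhere. This function depends on $T$.

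**Lemma 5.** Let Assumption 2 hold and let $\beta\ge0$ be locally integrable. For almost every $T$, the following hold as $t\to T^-$, with $t_*<T$ any fixed nonnegative sampling instant.

- a) $\int_t^T\hat\beta=o(\tau(t))$.
- b) If $\gamma_k=O(L_k/\log L_k)$, then $\int_{t_*}^tg\hat\beta=o(\log(1/\tau(t)))$.

**Proof.** The mean of $\beta$ on a bad hold exceeds $1/(g_k\Delta_k)$, which tends to infinity. Hence all late bad holds satisfy $\int_{I_k}\beta\le2\int_{I_k}|\beta-\beta(T)|$. Since $\tau_{k+1}/\tau_k\to1$, item a) follows at every Lebesgue point $T$ of $\beta$.

For b), let $w(\tau)=1/(\tau\log\log(1/\tau))$ for small $\tau$, so that $g\le C\log(1/\tau)w(\tau)$. By dominated convergence, it suffices to show that $\hat\beta\,w(\tau)$ is integrable near $T$.

Restrict $T$ to a bounded open interval and set $\beta=0$ outside it. For $\lambda>0$, let $\Omega$ be the union of all open intervals on which $\beta$ has mean greater than $\lambda$. The maximal inequality gives $|\Omega|\le2\|\beta\|_1/\lambda$. Each component $Q$ of $\Omega$ satisfies $\int_Q\beta\le\lambda|Q|$, since otherwise it could be enlarged. Let $\Omega^*$ be the union of the concentric triples of these components, and take $T\notin\Omega^*$.

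A late bad hold $I_k$ has mean greater than $\lambda$, so its interior lies in one component $Q$. Also, $\lambda\gamma_k\le L_k$ for large $k$. Hence, for $t$ in this interior,
$$|Q|\le T-t\le\tau_k<\gamma_k\int_{I_k}\beta\le\lambda\gamma_k|Q|\le|Q|L_k\le|Q|\log\frac1{|Q|}.$$
For any fixed small $q_0$, the integral of $\hat\beta\,w(\tau)$ over a sufficiently late interval is thus bounded by
$$S(T)=\sum_{|Q|\le q_0}\int_Q\beta(t)\,w(T-t)\,\mathbf 1\big\{|Q|\le T-t\le|Q|\log(1/|Q|)\big\}\,dt.$$
If $q_0$ is small enough, then for $q\le q_0$,
$$\int_q^{q\log(1/q)}w(\tau)\,d\tau\le\frac{\log\log(1/q)}{\log\log\big(1/(q\log(1/q))\big)}\le2.$$
Tonelli's theorem gives $\int S(T)\,dT\le2\|\beta\|_1$, so $S$ is finite almost everywhere. Since $|\Omega^*|\le6\|\beta\|_1/\lambda$ and $\lambda$ is arbitrary, b) follows. ∎

### 3.2 Linear control with slowly growing gain

**Theorem 6.** A design satisfying Assumption 2 solves Problem 1 if and only if (11) holds. If (11) fails, then for some locally integrable $\beta$, and with $|f|\le1$, convergence fails at almost every deadline.

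**Remark 1.** The controller uses neither $\beta$ nor $\varphi$. If $n=1$ or $\gamma_k\to\infty$, it does not use $\underline b$ either.

**Proof.** The negative statements are Lemmas 3 and 4. Assume (11), and let $T$ be as in Lemma 5. Assumption 1 excludes escape during a hold, so solutions exist on $[0,T)$. Fix a small $\epsilon>0$ and a sufficiently late sampling instant $t_*$.

*A continuous-time majorant.* Write $\dot s=bu+\eta$, where $\eta$ collects the remaining terms of (2), and $\eta=f$ for $n=1$. Define $\bar s$ by
$$\dot{\bar s}=g(2\hat\beta-\underline b)\bar s+2|\eta|,\qquad\bar s(t_*)=|s(t_*)|,$$
and let $E(t,r)=\exp\int_r^tg(2\hat\beta-\underline b)$. For $t\in[t_k,t_{k+1}]$,
$$s(t)=\Big(1-g_k\int_{t_k}^tb\Big)s(t_k)+\int_{t_k}^t\eta.$$
The modulus of the first factor is at most $E(t,t_k)$. On a hold that is not bad, this follows from $0\le1-y\le e^{-y}$ for $y\in[0,1]$. On a bad hold, it follows from $|1-y|\le e^y$ for $y\ge0$ and $b\le2\beta-\underline b$.

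Within a late hold, $E\ge e^{-\underline bg_k\Delta_k}\ge1/2$. Variation of constants and induction on $k$ then give $|s|\le\bar s$ on $[t_*,T)$.

*A differential inequality.* It will be shown that a function $V$ with $|x|\le C_1V$ satisfies
$$\dot V\le\alpha V+2|f|,\qquad\exp\int_r^t\alpha\le\Big(\frac{\tau(t)}{\tau(r)}\Big)^{\mu}\tau(t)^{-\epsilon}\tag{12}$$
for $t_*\le r\le t<T$, with $\mu>0$ independent of $\epsilon$.

For $n=1$, take $V=\bar s$ and $\alpha=g(2\hat\beta-\underline b)$. Given $\epsilon'>0$, Lemma 5a) allows $t_*$ to be chosen so that $\int_y^T\hat\beta\le\epsilon'(T-y)$ for all $y\ge t_*$. On $[r,T)$, the function $\min\{g,g(t)\}$ is a nonnegative combination of indicators of intervals $[y,T)$. Therefore
$$\int_r^tg\hat\beta\le\epsilon'\int_r^T\min\{g,g(t)\}=\epsilon'\int_r^tg+\epsilon'\tau(t)g(t).$$
Since $\gamma_0/2\le\tau g\le C\log(1/\tau)$, a small $\epsilon'$ gives (12) with $\mu=\underline b\gamma_0/4$.

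For $n\ge2$, take $V=\bar s+2C_0\|\xi\|$. By (4),
$$\dot V\le2g\hat\beta\,\bar s+2|f|+\frac{(2C_0+2C_0^2-\underline bg\tau)\bar s-4C_0\|\xi\|}{\tau}.$$
Assumption 2a) gives $\underline bg\tau\ge\gamma^*$ near $T$. The first inequality in (12) thus holds with $\alpha=2g\hat\beta-2/\tau$. The second holds with $\mu=2$, by Lemma 5b).

*Convergence.* Let $y$ solve $\dot y=\alpha y+4\varphi(1)$ with $y(t_*)=V(t_*)$. By (12),
$$y=O\big(\tau^{\min\{\mu,1\}-2\epsilon}\big),$$
so $y$ tends to zero and is bounded by some $Y>0$. Assumption 1 gives $2|f|\le4\varphi(1)+4C_1\varphi(C_1V)V$. Hence $V\le yZ$, where
$$Z(t)=\exp\int_{t_*}^t4C_1\varphi(C_1V).$$
It follows that $\dot Z\le4C_1Z\varphi(C_1YZ)$. Since $\int^\infty dr/(r\varphi(r))$ diverges, $Z$ is bounded on $[t_*,T)$. Therefore $V=O(y)$ and $x(t)\to0$. ∎

**Remark 2.** If $\beta$ is bounded, then late holds are never bad. The same proof then gives convergence at every deadline, without (11). Both thresholds are thus caused solely by the unboundedness of the input coefficient.

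**Example 1.** Sample at $t_k=T-1/k$, $k\ge2$. The gain $g_k=k\sqrt{\log k}$ solves Problem 1 for every $n$ and every $\underline b$. The gain $g_k=k\log k$ solves it for $n=1$ but for no $n\ge2$. △

**Example 2.** Consider the gain $A\tau^{-m}$ of Haimovich et al. (2022, Example 1), with $n=1$. For $m=1$, every schedule satisfying Assumption 2 solves Problem 1. For $m>1$, which is the growth used by Song et al. (2017), no such schedule does. By Lemma 3, each of these schedules admits a single plant on which the state is unbounded for almost every deadline. △

### 3.3 Implementation with a random deadline

The exceptional set is unknown to the designer, but it can be avoided by randomization.

**Corollary 7.** Let $0<\theta<T_0$ and let the design satisfy Assumption 2 and (11). Let the plant satisfy Assumption 1 with a fixed bound $\beta$, and draw $T$ uniformly from $(T_0-\theta,T_0)$. With probability one, for every initial state and every $\varepsilon>0$, the law (5) achieves $|x(t_k)|\le\varepsilon$ at some $t_k<T_0$, after finitely many samples.

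**Proof.** With probability one, $T$ avoids the null set given by Theorem 6, and then $x(t_k)\to0$. ∎

The number of samples is random, and no bound on it is claimed. By Lemma 1, no deterministic strategy has the property in Corollary 7, even if it is nonlinear, selects its sampling instants from the measurements, and knows that $f\equiv0$ and $\int_0^{T_0}b\le25\underline bT_0$.

## 4. Conclusions

Under a locally integrable bound on the input coefficient and Osgood growth of the perturbation, a constant upper bound on the coefficient is not needed for sampled prescribed-time control at almost every deadline. No deterministic strategy can secure a given deadline, but an arbitrarily small random advance of it suffices with probability one. For the linear designs considered, the gain may grow at most like $\log(1/\tau)/\tau$ for scalar plants and like $\log(1/\tau)/(\tau\log\log(1/\tau))$ at higher order. Both rates are sharp, however fine the sampling. It remains open whether the counterexample of Lemma 4 can be realized by a single plant, as in Lemma 3, and how measurement noise changes these limits.

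## References

Abdel Aal, O.F., Chen, J., Viola, J., and Chen, Y. (2026). Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484.

Aldana-López, R., Seeber, R., Haimovich, H., and Gómez-Gutiérrez, D. (2023). On inherent limitations in robustness and performance for a class of prescribed-time algorithms. *Automatica*, 158, 111284.

Bingöl, Ö. (2026). From asymptotic to designer-assigned-time control: a review of stability notions, design mechanisms, and controller architectures. arXiv:2610.11964.

Chitour, Y., Ushirobira, R., and Bouhemou, H. (2020). Stabilization for a perturbed chain of integrators in prescribed time. *SIAM J. Control Optim.*, 58. arXiv:1908.06782.

Efimov, D. and Orlov, Y. (2024). Discretization of prescribed-time observers in the presence of noises and perturbations. *Systems & Control Letters*.

Haimovich, H., Aldana-López, R., Seeber, R., and Gómez-Gutiérrez, D. (2022). Implementing prescribed-time convergent control: sampling and robustness. arXiv:2211.08187.

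Ilchmann, A. and Townley, S. (1999). Adaptive sampling control of high-gain stabilizable systems. *IEEE Trans. Automat. Control*, 44.

Littlewood, J.E. (1927). On a theorem of Fatou. *J. London Math. Soc.*, 2.

Owens, D.H. (1996). Adaptive stabilization using a variable sampling rate. *Int. J. Control*, 63.

Song, Y., Wang, Y., Holloway, J., and Krstić, M. (2017). Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. *Automatica*, 83, 243–251.

Stein, E.M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Zhang, K., Zhou, B., et al. (2022). Practical prescribed-time sampled-data control of linear systems with applications to the air-bearing testbed. *IEEE Trans. Ind. Electron.*, 69(6), 6152–6161.
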